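# A Change-of-Variables Proof of Non-Asymptotic Bounds for Closed-Loop Identification of Nonlinear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error bound of Siriya, Zhu, Nešić and Pu for least squares identification of sub-exponentially growing nonlinear systems from one closed-loop trajectory. The standard argument applies a self-normalised martingale inequality at every point of a net. We replace both ingredients by one affine change of variables, whose Jacobian produces the dimension-dependent terms of the bound. A second change of variables shows that regional excitation implies the persistent excitation hypothesis of the theorem. The assumptions are unchanged, the constants are slightly smaller, and the only martingale result used is Ville's inequality.

## 1 Introduction

A controller that relies on an identified model needs to know how accurate the model is after finitely many samples. For least squares, the answer is governed by the Gramian of the regressors. Lai and Wei [6] proved consistency when its smallest eigenvalue diverges faster than the logarithm of its largest, and finite-sample counterparts for linear systems were obtained in [11,13]. Siriya, Zhu, Nešić and Pu [15] treated *regularised least squares* (RLS) for linearly parametrised nonlinear systems in closed loop. Their main theorem bounds the operator norm of the error uniformly over a time interval, assuming sub-exponential growth and a relaxed form of *persistent excitation* (PE).

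The shortest proof of such a bound that we know of has two stages. The self-normalised inequality of Abbasi-Yadkori, Pál and Szepesvári [1] first controls the noise in one output direction. It is proved by the method of mixtures [5], or by a relative entropy calculation [18]. A net of the sphere and a union bound then give the operator norm. This is the route of [11,15] and of the tutorial [19], and nets remain the tool in the recent tutorial [12]. Multi-output self-normalised bounds are also available [14]. However, a Gaussian mixture over all entries of the parameter matrix multiplies the logarithmic term by the state dimension, which is too costly here.

Nets have been replaced by averages in related problems. This was done for operator norms in [3,8], and for smallest eigenvalues in [9,10,16]. These arguments concern a fixed sample size and use relative entropy or Bessel function estimates. Closest to our method is the work of Lee, Yun and Jun [7], who combine Ville's inequality with the shrinking of a convex set towards a data-dependent point. The shrinking device goes back to Blum and Kalai [2].

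We show that this device, used jointly with a completion of the square, removes the need for two stages. The paper makes two contributions.

Firstly, we prove [15, Thm. 1] by one substitution in one integral. No self-normalised inequality, net or relative entropy is used, and the integral is never evaluated. The term $n\ln 5$ in the bound improves to $n\ln 4$.

Secondly, we use the same principle to prove [15, Prop. 2], which derives relaxed PE from regional excitation. The time-varying nets and the union bound over them disappear, and the burn-in condition becomes weaker.

Sec. 2 describes the system and Sec. 3 states the results. All proofs are in Sec. 4, where the main theorem needs only Sec. 4.1. Sec. 5 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\mathbb B^k$ and $\mathcal S^{k-1}$ for the closed unit ball and unit sphere of $\mathbb R^k$. For an affine map $\Phi$, the Jacobian $J_\Phi$ is the absolute determinant of its linear part. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $\mathbb R_{\ge0}$ that vanish at zero. Its subclass $\mathcal K_\infty^{k\text{-SE}}$ consists of those $h$ with $\ln h(r^k)=o(r)$. A function is *asymptotically polynomially bounded* (APB) if it is $O(r^k)$ for some $k$.

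## 2 Problem Setup

We work in the setting of [15]. States in $\mathbb X\subseteq\mathbb R^n$ and controls in $\mathbb U\subseteq\mathbb R^m$ evolve from $X(0)=x_0$ according to

$$
X(t+1)=g(X(t),U(t),W(t+1)),\qquad U(t)=\alpha(X(t),S(t),\hat\theta(t-1)), \tag{1}
$$

where $g(x,u,w):=f(x,u)+\theta_*^\top\psi(x,u)+w$ takes values in $\mathbb X$. The maps $f,\psi,\alpha$ are known and Borel measurable, and $\theta_*\in\mathbb R^{d\times n}$ is unknown. The process noise $W(t)$ takes values in $\mathbb W\subseteq\mathbb R^n$, and the exploratory inputs $S(t)$ are i.i.d. with law $\mu_s$.

Fix $\gamma>0$. Define the regressors $Z(t):=\psi(X(t-1),U(t-1))$ and the Gramian $G(t):=\gamma I+\sum_{i=1}^tZ(i)Z(i)^\top$. The RLS estimate is

$$
\hat\theta(t)=G(t)^{-1}\sum_{i=1}^tZ(i)\big(X(i)-f(X(i-1),U(i-1))\big)^\top,\qquad t\in\mathbb N. \tag{2}
$$

The initial guess $\hat\theta(-1)=\hat\theta(0)$ is deterministic and arbitrary, so all error bounds refer to times $t\ge1$.

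**Assumption 1** (Noise). The sequence $\{W(t)\}_{t\in\mathbb N}$ is i.i.d. with law $\mu_w$ and independent of $\{S(t)\}_{t\in\mathbb N_0}$. Moreover, $\mathbb E[e^{y^\top W(t)}]\le e^{\sigma_w^2|y|^2/2}$ for all $y\in\mathbb R^n$.

Let $\mathcal F_t$ be generated by $W(1),\dots,W(t)$ and $S(0),\dots,S(t)$, and let $\mathcal F_{-1}$ be trivial. Then $X(t)$, $U(t)$, $\hat\theta(t)$ and $Z(t+1)$ are $\mathcal F_t$-measurable, and $(W(t),S(t))$ is independent of $\mathcal F_{t-1}$.

## 3 Main Results

Sec. 3.1 states the main theorem, and Sec. 3.2 gives a sufficient condition for its PE hypothesis. All assumptions are those of [15].

### 3.1 Gramian Growth and the Error Bound

**Assumption 2** (Sub-exponential growth). There are $\chi_1,\chi_3,\sigma_2\in\mathcal K_\infty^{1\text{-SE}}$, $\chi_4\in\mathcal K_\infty^{2\text{-SE}}$, $\chi_2,\sigma_1\in\mathcal K_\infty$ and $c_1\ge0$ with the following property. Every solution of $x(i+1)=g(x(i),u(i),w(i+1))$ with $x(0)\in\mathbb X$, $u(i)\in\mathbb U$ and $w(i)\in\mathbb W$ satisfies, for all $t\in\mathbb N_0$,

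$$
|x(t)|\le\chi_1(t)+\chi_2(|x(0)|)+\chi_3\Big(\sum_{i=0}^{t-1}\sigma_1(|u(i)|)\Big)+\chi_4\Big(\sum_{i=1}^{t}\sigma_2(|w(i)|)\Big)+c_1 .
$$

**Assumption 3** (Bounded controls). There is $u_{\max}\ge0$ such that $|\alpha|\le u_{\max}$ everywhere.

**Assumption 4** (Basis functions). There is a non-decreasing APB function $\chi_5$ such that $|\psi(x,u)|\le\chi_5\big(\sqrt{|x|^2+|u|^2}\big)$ everywhere.

For $\delta\in(0,1)$, set $\overline w(0,\delta):=0$ and

$$
\begin{aligned}
\overline w(t,\delta)&:=\sigma_w\sqrt{2n\ln\big(n\pi^2t^2/(3\delta)\big)},\\
\overline x(t,\delta,x_0)&:=\chi_1(t)+\chi_2(|x_0|)+\chi_3(t\sigma_1(u_{\max}))+\chi_4\big(t\sigma_2(\overline w(t,\delta))\big)+c_1,\\
\overline z(t,\delta,x_0)&:=\chi_5\Big(\sqrt{\overline x(t-1,\delta,x_0)^2+u_{\max}^2}\Big),\\
\beta_{\max}(t,\delta,x_0)&:=\gamma+\sum_{i=1}^t\overline z^2(i,\delta,x_0).
\end{aligned}
$$

All four functions are non-decreasing in $t$.

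**Proposition 1** (Growth of the state and Gramian). *Under Ass. 1–4, for any $x_0\in\mathbb X$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
|X(t)|\le\overline x(t,\delta,x_0)\quad\text{and}\quad\lambda_{\max}(G(t))\le\beta_{\max}(t,\delta,x_0)\qquad\forall t\in\mathbb N_0 .
$$

*Moreover, $\ln\beta_{\max}(t,\delta,x_0)$ is $o(t)$, and it is $O(\ln t)$ if $\chi_1,\chi_3,\chi_4$ are APB.*

The lower bound on the Gramian enters as a hypothesis.

**Assumption 5** (Relaxed PE). There are $q>0$, a set $\mathcal C\subseteq(0,1)\times\mathbb X$ and non-empty time intervals $\mathcal T_{\rm PE}(\delta,x_0)$ such that, for all $(\delta,x_0)\in\mathcal C$,

$$
\mathbb P\big(\lambda_{\min}(G(t))\ge q(t-1)+\gamma,\ \forall t\in\mathcal T_{\rm PE}(\delta,x_0)\big)\ge1-\delta .
$$

**Theorem 1** (RLS error bound). *Under Ass. 1–5, if $\delta\in(0,1)$ and $(\delta/3,x_0)\in\mathcal C$, then*

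$$
\mathbb P\big(|\hat\theta(t)-\theta_*|\le e(t,\delta,x_0),\ \forall t\in\mathcal T_{\rm PE}(\delta/3,x_0)\big)\ge1-\delta,
$$

*where*

$$
e(t,\delta,x_0):=\frac{\gamma^{1/2}|\theta_*|+\sigma_w\sqrt{8\Big(\ln\frac3\delta+n\ln4+\frac d2\ln\frac{\beta_{\max}(t,\delta/3,x_0)}{\gamma}\Big)}}{\sqrt{q(t-1)+\gamma}} . \tag{3}
$$

*Moreover, $e(t,\delta,x_0)\to0$ as $t\to\infty$.*

The bound in [15, Thm. 1] is (3) with $\ln5$ in place of $\ln4$. It is at least as large as (3) and at most a constant multiple of it, so Thm. 1 implies both assertions of that theorem.

### 3.2 Certifying Relaxed PE

**Assumption 6** (Regional excitation). There are $c_{\rm PE},p_{\rm PE}>0$ and $\mathcal X_{\rm PE}\subseteq\mathbb X$, with $\mathcal X_{\rm PE}+\mathbb W\subseteq\mathbb X$, such that for $(W,S)\sim\mu_w\otimes\mu_s$,

$$
\mathbb P\big(|\zeta^\top\psi(x+W,\alpha(x+W,S,\vartheta))|^2\ge c_{\rm PE}\big)\ge p_{\rm PE}
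$$

whenever $x\in\mathcal X_{\rm PE}$, $\vartheta\in\mathbb R^{d\times n}$ and $\zeta\in\mathcal S^{d-1}$.

We recall the two times defined in [15]. The *excited time* $T_{\rm excited}(\delta,x_0)$ is the supremum of those $T\in\mathbb N$ for which $g(x,u,0)\in\mathcal X_{\rm PE}$ whenever $x\in\mathbb X$, $|x|\le\overline x(T-1,\delta/2,x_0)$ and $|u|\le u_{\max}$. It is zero if there is no such $T$. Writing

$$
\rho(t):=\frac{\sum_{i=1}^t\overline z^2(i,\delta/2,x_0)}{c_{\rm PE}\,p_{\rm PE}\,(t-1)},
$$

the *burn-in time* $T_{\text{burn-in}}(\delta,x_0)$ is the least integer $T\ge2$ such that

$$
\frac{1-\ln2}{2}\,p_{\rm PE}(t-1)\ge d\ln(1+16\rho(t))+\ln\frac{\pi^2(t-T+1)^2}{3\delta}\qquad\forall t\ge T. \tag{4}
$$

**Proposition 2** (Regional excitation implies relaxed PE). *Let Ass. 1–4 and 6 hold, and put $q:=c_{\rm PE}p_{\rm PE}/4$. For any $x_0\in\mathbb X$ and $\delta\in(0,1)$, with probability at least $1-\delta$, we have $\lambda_{\min}(G(t))\ge q(t-1)+\gamma$ at every time $2\le t\le T_{\rm excited}(\delta,x_0)$ satisfying*

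$$
\frac{1-\ln2}{2}\,p_{\rm PE}(t-1)\ge d\ln(1+4\rho(t))+\ln\frac2\delta . \tag{5}
$$

*Moreover, $T_{\text{burn-in}}(\delta,x_0)$ is finite and (5) holds from that time on. Hence Ass. 5 holds with $\mathcal T_{\rm PE}=\{T_{\text{burn-in}},\dots,T_{\rm excited}\}$, where $\mathcal C$ consists of the pairs $(\delta,x_0)$ for which this interval is non-empty.*

When the whole state space is exciting, we recover [15, Cor. 1 and 2].

**Corollary 1** (Global excitation). *Let Ass. 1–4 and 6 hold with $\mathcal X_{\rm PE}=\mathbb X$, and put $q:=c_{\rm PE}p_{\rm PE}/4$. For any $x_0\in\mathbb X$ and $\delta\in(0,1)$, with probability at least $1-\delta$, we have $|\hat\theta(t)-\theta_*|\le e(t,\delta,x_0)$ for all $t\ge T_{\text{burn-in}}(\delta/3,x_0)$. The bound tends to zero, and it is $O(\sqrt{\ln(t)/t})$ if $\chi_1,\chi_3,\chi_4$ are APB.*

## 4 Proofs

We use Ville's inequality [17]: if $\{M_t\}_{t\in\mathbb N_0}$ is a non-negative supermartingale with deterministic $M_0>0$, then $\mathbb P(M_t\le M_0/\delta,\ \forall t)\ge1-\delta$ for every $\delta\in(0,1)$.

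We take $\sigma_w>0$, since otherwise the noise vanishes almost surely and the estimates (6) and (7) below are trivial.

### 4.1 Proofs for Gramian Growth and the Error Bound

The following lemma is an elementary form of the time-uniform PAC-Bayes principle [4,7]. Our contribution lies in the functions and maps to which it is applied.

**Lemma 1** (Change of variables). *Let $D\subseteq\mathbb R^k$ be a Borel set and $\delta\in(0,1)$. Let $F_t:D\to\mathbb R$, $t\in\mathbb N_0$, be jointly measurable random functions such that the processes $e^{F_t(y)}$, $y\in D$, are supermartingales for a common filtration. Suppose $F_0$ is deterministic and $0<\int_De^{F_0}<\infty$. Then, with probability at least $1-\delta$,*

$$
\inf_{y\in D}\big[F_t(\Phi(y))-F_0(y)\big]\le\ln\frac1\delta+\ln\frac1{J_\Phi}
$$

*simultaneously for all $t$ and all invertible affine maps $\Phi$ with $\Phi(D)\subseteq D$.*

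**Proof.** By Tonelli's theorem, $M_t:=\int_De^{F_t}$ is a non-negative supermartingale. Denote the infimum by $\kappa$. On the event in Ville's inequality,

$$
\frac{M_0}{\delta}\ge M_t\ge\int_{\Phi(D)}e^{F_t}=J_\Phi\int_De^{F_t\circ\Phi}\ge J_\Phi\,e^{\kappa}M_0 .\qquad\square
$$

The event does not depend on $\Phi$, so the map may be chosen after seeing the data.

**Proof of Prop. 1.** If $|W(t)|>\overline w(t,\delta)$, then some coordinate of $W(t)$ exceeds $\overline w(t,\delta)/\sqrt n$ in modulus. By the scalar sub-Gaussian tail bound, this has probability at most $2n\exp\big(-\overline w(t,\delta)^2/(2n\sigma_w^2)\big)=6\delta/(\pi^2t^2)$. Summing over $t$ gives

$$
\mathbb P\big(|W(t)|\le\overline w(t,\delta),\ \forall t\in\mathbb N\big)\ge1-\delta. \tag{6}
$$

We now suppress the arguments $\delta$ and $x_0$. On this event, Ass. 2 and 3 give $|X(t)|\le\overline x(t)$, and Ass. 4 gives $|Z(t)|\le\overline z(t)$. Hence $\lambda_{\max}(G(t))\le\gamma+\sum_{i=1}^t|Z(i)|^2\le\beta_{\max}(t)$.

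For large $t$ we have $\overline w(t)\le\ln t$ and, since $\ln\sigma_2(r)=o(r)$, also $\sigma_2(\ln t)\le t$. Therefore, for some constants $C$ and $k$,

$$
\overline x(t)\le\chi_1(t)+\chi_3(t\sigma_1(u_{\max}))+\chi_4(t^2)+C,\qquad
\gamma\le\beta_{\max}(t)\le\gamma+Ct\,(1+\overline x(t))^k ,
$$

where the last inequality holds because $\chi_5$ is APB. Each term bounding $\overline x(t)$ is at most $e^{o(t)}$ by Ass. 2, and at most polynomial in the APB case. Both growth claims follow. $\square$

**Proof of Thm. 1.** Let $R(t):=\sum_{i=1}^tZ(i)W(i)^\top$. On $D:=\mathbb R^d\times\mathbb B^n$, define

$$
F_t(a,v):=\sigma_w^{-1}a^\top R(t)v-\tfrac12a^\top G(t)a .
$$

Then $F_0(a,v)=-\gamma|a|^2/2$, so $e^{F_0}$ is integrable over $D$. Writing $s:=a^\top Z(t)$, we have $F_t-F_{t-1}=s\,v^\top W(t)/\sigma_w-s^2/2$. Since $s$ is $\mathcal F_{t-1}$-measurable and $|v|\le1$, Ass. 1 shows that $e^{F_t(a,v)}$ is a supermartingale. We work on the event given by Lem. 1 with $\delta/3$ in place of $\delta$.

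Fix $t\in\mathbb N$. Write $G:=G(t)$ and $H:=\sigma_w^{-1}G^{-1/2}R(t)$, and choose a unit vector $v_*$ with $|Hv_*|=|H|$. Define

$$
\Phi(a,v):=\big(G^{-1/2}(Hv'+\gamma^{1/2}a),\ v'\big),\qquad v':=\frac{3v_*+v}{4}.
$$

By the triangle inequality, $|v'|\le1$ and $|Hv'|\ge|H|/2$ for all $v\in\mathbb B^n$. Thus $\Phi(D)\subseteq D$, and

$$
\begin{aligned}
F_t(\Phi(a,v))&=(Hv'+\gamma^{1/2}a)^\top Hv'-\tfrac12|Hv'+\gamma^{1/2}a|^2\\
&=\tfrac12|Hv'|^2-\tfrac\gamma2|a|^2\ \ge\ \tfrac18|H|^2+F_0(a,v).
\end{aligned}
$$

The linear part of $\Phi$ is block triangular, with diagonal blocks $\gamma^{1/2}G^{-1/2}$ and $I/4$. Hence $J_\Phi\ge(\gamma/\lambda_{\max}(G))^{d/2}4^{-n}$, and Lem. 1 yields

$$
|G^{-1/2}R(t)|^2\le8\sigma_w^2\Big(\ln\frac3\delta+n\ln4+\frac d2\ln\frac{\lambda_{\max}(G)}\gamma\Big). \tag{7}
$$

Substituting (1) into (2) gives $\hat\theta(t)-\theta_*=G^{-1}(R(t)-\gamma\theta_*)$. Since $G\succeq\gamma I$,

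$$
|\hat\theta(t)-\theta_*|\le\frac{|G^{-1/2}R(t)|+\gamma^{1/2}|\theta_*|}{\lambda_{\min}(G)^{1/2}} . \tag{8}
$$

The events of Lem. 1, Prop. 1 and Ass. 5, each taken at level $\delta/3$, hold together with probability at least $1-\delta$. On their intersection, (7) and (8) give the bound (3) for every $t\in\mathcal T_{\rm PE}(\delta/3,x_0)$. Finally, $e(t,\delta,x_0)\to0$ because $\ln\beta_{\max}(t,\delta/3,x_0)=o(t)$. $\square$

**Remark 1.** The elementary estimates (6) and (8) are as in [15]. For fixed $v$, the supermartingale and the completed square are those behind [1]. The saving comes from integrating over $v$ at the same time. The earlier proof needs the inequality of [1], a net of at most $5^n$ points, a comparison of the norm with its maximum over the net, and a union bound over the net. The map $\Phi$ replaces all four steps.

### 4.2 Proofs for Certifying Relaxed PE

We again shrink a ball towards an extremal direction. The one-step estimate (9) below is the usual small-ball calculation [13,15].

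**Proof of Prop. 2.** Write $c:=c_{\rm PE}$, $p:=p_{\rm PE}$ and $V(t):=G(t)-\gamma I$. For $i\in\mathbb N$, let $\eta(i)$ be the indicator of the event $\{g(X(i-1),U(i-1),0)\in\mathcal X_{\rm PE}\}$, and set $N(t):=\sum_{i=1}^{t-1}\eta(i)$.

Both $g(X(i-1),U(i-1),0)$ and $\hat\theta(i-1)$ are $\mathcal F_{i-1}$-measurable, while $(W(i),S(i))$ is independent of $\mathcal F_{i-1}$. Hence Ass. 6 gives, for each $\zeta\in\mathcal S^{d-1}$,

$$
\mathbb E\big[2^{-|\zeta^\top Z(i+1)|^2/c}\mid\mathcal F_{i-1}\big]\le1-\tfrac p2\eta(i)\le e^{-p\eta(i)/2}. \tag{9}
$$

For $v\in D:=\mathbb B^d$, let $\zeta_v:=v/|v|$, where $\zeta_0$ is any fixed unit vector. Define

$$
F_t(v):=\frac p2N(t)-\frac{\ln2}{c}\,\zeta_v^\top V(t)\zeta_v .
$$

By (9), and since $F_1\le F_0=0$, the process $e^{F_t(v)}$ is a supermartingale for $\{\mathcal F_{t-1}\}_{t\in\mathbb N_0}$. We work on the event given by Lem. 1 at level $\delta/2$.

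Fix $t$ and $L>0$. Let $v_*$ be a unit eigenvector of $V:=V(t)$ for its smallest eigenvalue, and take

$$
\Phi(v):=\frac{Lv_*+v}{L+1},\qquad\text{so that}\quad\Phi(D)\subseteq D,\quad J_\Phi=(1+L)^{-d}.
$$

The angle $\varphi$ between $v_*$ and $\zeta:=\zeta_{\Phi(v)}$ satisfies $\sin^2\varphi\le1/L$. This is trivial for $L\le1$. For $L>1$, the line $\mathbb R\zeta$ contains $v_*+v/L$, so $\sin\varphi=\operatorname{dist}(v_*,\mathbb R\zeta)\le1/L$. Splitting $\zeta$ along $v_*$ and its orthogonal complement now gives $\zeta^\top V\zeta\le\lambda_{\min}(V)+\lambda_{\max}(V)/L$. By Lem. 1,

$$
\frac{\ln2}{c}\Big(\lambda_{\min}(V)+\frac{\lambda_{\max}(V)}{L}\Big)\ge\frac p2N(t)-d\ln(1+L)-\ln\frac2\delta . \tag{10}
$$

Intersect with the event of Prop. 1 at level $\delta/2$, which leaves probability at least $1-\delta$. For $2\le t\le T_{\rm excited}(\delta,x_0)$, the state bound gives $N(t)=t-1$. For $L>4\rho(t)$, the Gramian bound gives $\lambda_{\max}(V)/L\le cp(t-1)/4$. Letting $L\downarrow4\rho(t)$ in (10) and using (5), we obtain

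$$
\frac{\ln2}{c}\lambda_{\min}(V)\ge p(t-1)\Big(\frac12-\frac{\ln2}{4}-\frac{1-\ln2}{2}\Big)=\frac{\ln2}{4}\,p(t-1),
$$

which is the claimed bound.

Condition (4) implies (5) because $\pi^2/3>2$. By Prop. 1, the right-hand side of (4) is $o(t)$ uniformly in $2\le T\le t$, so $T_{\text{burn-in}}(\delta,x_0)$ is finite. $\square$

**Proof of Cor. 1.** Since $g$ takes values in $\mathbb X=\mathcal X_{\rm PE}$, the excited time is infinite. Prop. 2 therefore gives Ass. 5 with $\mathcal C=(0,1)\times\mathbb X$, and Thm. 1 applies. The rate follows from (3) and the last assertion of Prop. 1. $\square$

**Remark 2.** Inequality (10) uses only Ass. 1 and 6, and $L$ may depend on the data. Taking $L=\lambda_{\max}(G(t))/\gamma$ shows that, with probability at least $1-\delta/2$,

$$
\lambda_{\min}(G(t))\ge\frac{c_{\rm PE}}{\ln2}\Big(\frac{p_{\rm PE}}2N(t)-d\ln\Big(1+\frac{\lambda_{\max}(G(t))}{\gamma}\Big)-\ln\frac2\delta\Big)\qquad\forall t\in\mathbb N .
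$$

Here $N(t)$ counts visits of the predicted state to $\mathcal X_{\rm PE}$, so this bound also covers trajectories that leave the region and return.

## 5 Conclusion

We reproved the RLS error bound of [15], and its verification under regional excitation, from Ville's inequality and one affine substitution each. The hypotheses are the original ones, while the error bound and the burn-in condition are slightly improved.

Two extensions remain open here. Recurrence estimates for the closed loop could be combined with Rem. 2 to give decreasing error bounds beyond the excited time. It would also be useful to apply Lem. 1 to blocks of several steps, for systems in which excitation must propagate through the dynamics.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 2011.

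[2] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

[3] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

[4] B. Chugg, H. Wang and A. Ramdas. A unified recipe for deriving (time-uniform) PAC-Bayes bounds. *Journal of Machine Learning Research*, 24, 2023.

[5] V. H. de la Peña, T. L. Lai and Q.-M. Shao. *Self-Normalized Processes: Limit Theory and Statistical Applications*. Springer, 2009.

[6] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1):154–166, 1982.

[7] J. Lee, S.-Y. Yun and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. *Advances in Neural Information Processing Systems*, 2024. arXiv:2407.13977.

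[8] Z. Liu, S. Power and Y. Chen. A new proof of sub-Gaussian norm concentration inequality. arXiv:2503.14347, 2025.

[9] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50(4), 2022. arXiv:1912.10754.

[10] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

[11] T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *International Conference on Machine Learning*, 2019.

[12] Y. Sattar, Y. Jedra, R. Strässer, F. Allgöwer, M. Fazel and S. Dean. Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems. arXiv:2609.22338, 2026.

[13] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *Conference on Learning Theory*, 2018.

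[14] L. Simpson, K. Baumgärtner, J. Köhler and M. Diehl. Finite-sample bounds for multi-output system identification. arXiv:2603.19073, 2026.

[15] S. Siriya, J. Zhu, D. Nešić and Y. Pu. Non-asymptotic bounds for closed-loop identification of sub-exponentially growing nonlinear stochastic systems. arXiv:2412.04157, 2024.

[16] S. Tu, R. Frostig and M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.

[17] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[18] I. Ziemann. A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949, 2024.

[19] I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni and G. J. Pappas. A tutorial on the non-asymptotic theory of system identification. *IEEE Conference on Decision and Control*, 2023. arXiv:2309.03873.
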